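# Tight Thresholds for Polynomial-Time Minimax Estimation With Interval Constraints Under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how closely a polynomial-time estimator can approach the minimax error in linear regression, when each of the $m$ unknown parameters lies in $[-1,1]$ and the model matrix is arbitrary. Our lower bounds assume the randomized exponential time hypothesis. For white Gaussian noise, the best ratio to the minimax mean-squared error that can be guaranteed is $\Theta(\log m)$, the order already attained by a linear estimator. For norm-bounded noise, the best constant ratio to the minimax worst-case error is $2$, which is attained by constrained least squares and by the relaxed Chebyshev center. We then show that no polynomial-time algorithm approximates the squared Chebyshev radius of a centered feasible set within $o(\log m)$, so that the guarantee of semidefinite relaxation has optimal order. All three lower bounds follow from one construction: a subspace that meets the cube in a thin neighborhood of a hidden diagonal.**

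***Index Terms*—Bounded error estimation, Chebyshev center, exponential time hypothesis, interval constraints, minimax estimation, semidefinite relaxation.**

## I. INTRODUCTION

A recurring task in signal processing is to recover a vector $\mathbf x\in\mathbb R^m$ from measurements $\mathbf y=\mathbf A\mathbf x+\mathbf w$, where the matrix $\mathbf A$ is known and the noise $\mathbf w$ is not. When $\mathbf A$ is ill-conditioned, an accurate estimate requires prior information. One of the simplest kinds is an interval for each component of $\mathbf x$, such as the range of a pixel. The minimax estimator makes the best worst-case use of this information, but no efficient way of computing it is known. Tractable substitutes are therefore used, and it is natural to ask how much accuracy they must give up.

If the noise is bounded, then the minimax estimate is the Chebyshev center of the set of vectors consistent with the data [2], [3]. Eldar, Beck and Teboulle [1], building on [4], approximated it by a semidefinite program and called the result the relaxed Chebyshev center (RCC). They proved that the RCC is feasible and that constrained least squares (CLS) corresponds to a looser relaxation. In their experiments with interval constraints, the RCC was the more accurate of the two. Nevertheless, the general guarantee is the same for both: the worst-case error of any feasible estimate is at most twice the minimax error [3]. Computing Chebyshev centers exactly is NP-hard [5], but this does not exclude an efficient estimator that is nearly minimax.

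If the noise is Gaussian and $\mathbf A$ is diagonal, then a linear estimator comes within a factor $1.25$ of the minimax mean-squared error (MSE) [6]. For general $\mathbf A$, Juditsky and Nemirovski [7], [8] showed that an efficiently computable linear estimator is within a logarithmic factor. Their result covers intersections of concentric ellipsoids. Logarithmic or polylogarithmic factors also appear in the guarantees for truncated series estimators [9], polyhedral estimators [10], and estimators over type-2 bodies [11]. These guarantees leave open whether an efficient nonlinear method could remove the logarithm. Computational lower bounds are known for other priors. They concern sparse regression with sparse output [12] and, under a low-degree conjecture, general convex bodies with a computable gauge [11].

A third question is how well the error can be certified. For a centered feasible set, the bound supplied by the RCC is the relaxation analyzed by Nemirovski, Roos and Terlaky [13], and it is within $O(\log m)$ of the squared Chebyshev radius. For the underlying problem of maximizing the Euclidean norm over a symmetric polytope, constant factors are NP-hard [14]. The strongest lower bound that we are aware of is $(\log m)^\delta$ for some small $\delta>0$, assuming that NP has no quasi-polynomial algorithms [15].

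In this paper, we answer all three questions for the prior $\mathbf x\in[-1,1]^m$, assuming the randomized exponential time hypothesis (ETH). In each case the known guarantee is the best possible. Under Gaussian noise, every polynomial-time estimator loses a factor $\Omega(\log m)$ on some models. In fact, on these models the minimax MSE is $O(m/\log m)$, while the estimator does essentially no better than $\hat{\mathbf x}=\mathbf 0$. Under bounded noise, no polynomial-time estimator guarantees a constant ratio below $2$. Finally, the squared Chebyshev radius cannot be approximated in polynomial time within a small multiple of $\log m$. These are worst-case statements over $\mathbf A$. They do not rule out the gains observed in [1] for particular matrices.

Our construction borrows several ideas. Encoding a proof as a subspace and testing it against sign vectors follows [16]. The treatment of quadratic equations comes from the Hadamard proof system [17], in a vector form related to [18]. Our agreement lemma uses a transitivity argument in the manner of [19], and the sign vectors are those of the count sketch [20], analyzed by the fourth moment method [21]. What gives the exact order $\log m$ is the way in which the local tests are connected. They are applied to the rows and columns of a single table, so that Parseval's identity carries errors from one test to another without amplification. The equations themselves are imposed as symmetries of the table.

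Section II formulates the problem. Section III states our main technical theorem, on sections of the cube. We apply it to Gaussian noise in Section IV and to bounded noise in Section V. The hard section is constructed in Section VI and analyzed in Section VII.

## II. THE MINIMAX ERROR

Real vectors and matrices are written in boldface, and those over a finite field in italics. The Euclidean norm is $\|\cdot\|$, and $\log$ is to base $2$. We consider the model

$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\qquad \mathbf x\in\mathcal C=[-1,1]^m. \tag{1}$$

The set $\mathcal C$ is the intersection of the $m$ degenerate ellipsoids $x_i^2\le1$. Since $\mathbf A$ is arbitrary, we may normalize the noise level to one.

In the *Gaussian model*, $\mathbf w\sim N(\mathbf 0,\mathbf I)$ and

$$\operatorname{MSE}(\hat{\mathbf x})=\sup_{\mathbf x\in\mathcal C}E\|\hat{\mathbf x}(\mathbf y)-\mathbf x\|^2 .$$

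The infimum of this quantity over all estimators, regardless of their complexity, is denoted by $\operatorname{MSE}^*$.

In the *bounded model*, $\|\mathbf w\|\le 1$ and the feasible set is

$$\mathcal Q(\mathbf y)=\{\mathbf x\in\mathcal C:\|\mathbf y-\mathbf A\mathbf x\|\le1\}.$$

Its Chebyshev radius $r(\mathbf y)$ is the radius of the smallest ball containing it. Let $\operatorname{Err}(\hat{\mathbf x})$ be the supremum of $\|\hat{\mathbf x}(\mathbf y)-\mathbf x\|$ over all admissible $\mathbf x$ and $\mathbf w$. Its least value is $\operatorname{Err}^*=\sup_{\mathbf y}r(\mathbf y)$, attained by the Chebyshev center. For a randomized estimator, $\operatorname{Err}$ denotes the least bound that holds with probability at least $2/3$ for each $\mathbf x$ and $\mathbf w$.

A *polynomial-time estimator* is a possibly randomized algorithm that receives a rational matrix $\mathbf A$ and reads $\mathbf y$ to a polynomial number of bits. Its running time, including any design stage that depends on $\mathbf A$, is polynomial in the input length. As usual, we disregard the numerical tolerance of convex programming when stating upper bounds.

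The *randomized ETH* asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$ [22], [23]. Define the *size* $\nu$ of a 3-CNF formula as its number of variables plus its number of clauses. By the sparsification lemma [22], the hypothesis also excludes algorithms with running time $2^{o(\nu)}$.

We allow a formula of size $\nu$ to be supplemented by at most $\nu+1$ affine equations modulo $2$, which a satisfying assignment must also obey. This lets us use the isolation lemma of Valiant and Vazirani [24]: such equations can be drawn at random in polynomial time so that a satisfiable formula is left with exactly one satisfying assignment with probability $\Omega(1/\nu)$. An unsatisfiable formula remains unsatisfiable.

## III. A HARD SECTION OF THE CUBE

All of our lower bounds rest on the following theorem, which is unconditional.

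**Theorem III.1:** There is a deterministic algorithm that maps a supplemented formula of size $\nu$ to integers

$$p=\Theta(\nu^{5/6}\log\nu),\qquad 2^p\le m\le 2^{8p},$$

and to the rational orthogonal projector $\mathbf P$ onto a subspace $\mathcal V\subseteq\mathbb R^m$. It runs in time $2^{O(p)}$, and the section $\mathcal K=\mathcal V\cap\mathcal C$ has the following properties.

1. If the formula is unsatisfiable, then $\|\mathbf x\|^2\le 38m/p$ for all $\mathbf x\in\mathcal K$.
2. If it is satisfiable, then $\mathcal K$ contains a vertex $\mathbf s\in\{\pm1\}^m$ with $s_1=1$.
3. If it has exactly one satisfying assignment, then for such a vertex $\mathbf s$, with $\boldsymbol\Pi=\mathbf s\mathbf s^T/m$, every $\mathbf x\in\mathcal K$ satisfies

$$\|(\mathbf I-\boldsymbol\Pi)\mathbf x\|^2\le\frac{38m}{p},\qquad \frac{|\mathbf s^T\mathbf x|}{m}\le\frac{1+|x_1|}{2(1-1/p)}. \tag{2}$$

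In the third case, $\mathcal K$ contains the diagonal $[-\mathbf s,\mathbf s]$ and is thinner than that diagonal is long by a factor of order $\sqrt{\log m}$. Since $p=o(\nu)$, any computation that is polynomial in $m$ takes time $2^{o(\nu)}$.

The proof is given in Sections VI and VII. We first record two consequences. One is that even a slightly informative estimate of $\mathbf s$ certifies satisfiability. The other extends (2) to differences of points that need not lie in $\mathcal V$. We write $\mathbf P^\perp=\mathbf I-\mathbf P$.

**Lemma III.1:** Say that a rational vector $\hat{\mathbf x}$ is *accepted* if

$$\Big(\max_{\mathbf x\in\mathcal K}\hat{\mathbf x}^T\mathbf x\Big)^2>\frac{38m}{p}\|\hat{\mathbf x}\|^2 .$$

This can be checked by linear programming. If the formula is unsatisfiable, then no vector is accepted. If it is satisfiable, then every $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\mathbf s\|^2<(1-38/p)m$ is accepted.

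*Proof:* The first claim follows from property 1 and the Cauchy–Schwarz inequality. For the second, write $\|\hat{\mathbf x}-\mathbf s\|^2=(1-\kappa)m$ with $\kappa>38/p$. Then $\hat{\mathbf x}\ne\mathbf 0$ and $2\hat{\mathbf x}^T\mathbf s=\|\hat{\mathbf x}\|^2+\kappa m\ge2\sqrt{\kappa m}\,\|\hat{\mathbf x}\|$. ∎

**Lemma III.2:** Suppose that the satisfying assignment is unique. If $\mathbf z\in\mathcal C-\mathcal C$ and $\|\mathbf P^\perp\mathbf z\|\le\delta$, then

$$\|(\mathbf I-\boldsymbol\Pi)\mathbf z\|\le(2+\delta)\sqrt{38m/p}+\delta,\qquad \frac{|\mathbf s^T\mathbf z|}{m}\le\frac{2+2\delta+|z_1|}{2(1-1/p)}. \tag{3}$$

*Proof:* Each component of $\mathbf P\mathbf z$ is within $\delta$ of the corresponding component of $\mathbf z$. Hence $\mathbf P\mathbf z/(2+\delta)\in\mathcal K$. Apply (2) to this vector and use $\mathbf s^T\mathbf P\mathbf z=\mathbf s^T\mathbf z$. ∎

## IV. GAUSSIAN NOISE

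### A. The Linear Estimator

We begin with the known upper bound. Consider the problem

$$\min_{\mathbf H,\ \mathbf D\text{ diagonal}}\left\{\operatorname{Tr}(\mathbf H\mathbf H^T)+\operatorname{Tr}(\mathbf D):\ (\mathbf I-\mathbf H\mathbf A)^T(\mathbf I-\mathbf H\mathbf A)\preceq\mathbf D\right\}, \tag{4}$$

which can be cast as a semidefinite program. The next proposition is a version of the results of [7], [8]. We include the short proof to show that the factor depends on $m$ alone.

**Proposition IV.1:** If $\mathbf H$ solves (4), then $\operatorname{MSE}(\mathbf H\mathbf y)\le96\ln(48m)\operatorname{MSE}^*$.

*Proof:* Since $\mathbf x^T\mathbf D\mathbf x\le\operatorname{Tr}(\mathbf D)$ on $\mathcal C$, the value of (4) bounds the MSE. By semidefinite duality and the minimax theorem, this value is the maximum of

$$\varphi(\boldsymbol\Sigma)=\min_{\mathbf H}\left\{\operatorname{Tr}(\mathbf H\mathbf H^T)+\operatorname{Tr}\big((\mathbf I-\mathbf H\mathbf A)\boldsymbol\Sigma(\mathbf I-\mathbf H\mathbf A)^T\big)\right\}$$

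over $\boldsymbol\Sigma\succeq0$ with $\Sigma_{ii}\le1$. Take a maximizer, put $\tau=2\ln(48m)$, and draw $\mathbf x\sim N(\mathbf 0,\boldsymbol\Sigma/\tau)$. Then $\mathbf x\notin\mathcal C$ with probability at most $2me^{-\tau/2}=1/24$.

The vector $\mathbf e=\mathbf x-E[\mathbf x|\mathbf y]$ is Gaussian and independent of $\mathbf y$. It satisfies $T:=E\|\mathbf e\|^2=\varphi(\boldsymbol\Sigma/\tau)\ge\varphi(\boldsymbol\Sigma)/\tau$ and $E\|\mathbf e\|^4\le3T^2$. By the Paley–Zygmund inequality, $\|\mathbf e\|^2\ge T/2$ with probability at least $1/12$. By Anderson's inequality [25], translating $\mathbf e$ cannot decrease this probability. Thus, for any estimator, the event that $\mathbf x\in\mathcal C$ and $\|\hat{\mathbf x}-\mathbf x\|^2\ge T/2$ has probability at least $1/24$. This gives $\operatorname{MSE}^*\ge T/48$. ∎

### B. A Matching Lower Bound

The estimate $\hat{\mathbf x}=\mathbf 0$ ignores the data and has MSE equal to $m$. We now show that it is hard to improve on it, even when a much better estimator exists.

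**Theorem IV.1:** Assume the randomized ETH. There is a universal constant $c_0$ with the following property. For every $\epsilon\in(0,1)$ and every polynomial-time estimator, there are infinitely many $m$, each with an invertible $m\times m$ matrix $\mathbf A$, such that

$$\operatorname{MSE}^*\le\frac{c_0m}{\log m}\qquad\text{and}\qquad\operatorname{MSE}(\hat{\mathbf x})>(1-\epsilon)m. \tag{5}$$

Together with Proposition IV.1, this shows that the best ratio $\operatorname{MSE}(\hat{\mathbf x})/\operatorname{MSE}^*$ that can be guaranteed in polynomial time has order $\log m$, under the randomized ETH.

*Proof:* Given a supplemented formula, apply Theorem III.1 and set

$$\mathbf A=m\mathbf P^\perp+\mu\mathbf P,$$

where $\mu$ is an integer power of $2$ with $p\le\mu^2m<4p$.

We first bound $\operatorname{MSE}^*$ when the satisfying assignment is unique. Let $\mathbf x'$ be the least-norm minimizer of $\|\mathbf P^\perp(\mathbf y-\mathbf A\mathbf x')\|$ over $\mathcal C$. Comparison with the true vector gives $\|\mathbf P^\perp(\mathbf x'-\mathbf x)\|\le\delta:=2\|\mathbf w\|/m$, and $E\delta^2=4/m$. Since there is no limit on computation, we may use the estimator

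$$(\mathbf I-\boldsymbol\Pi)\mathbf x'+\boldsymbol\Pi\mathbf y/\mu .$$

Its error is the sum of the orthogonal vectors $(\mathbf I-\boldsymbol\Pi)(\mathbf x'-\mathbf x)$ and $\boldsymbol\Pi\mathbf w/\mu$. By (3), its MSE is $O(m/p)+1/\mu^2=O(m/p)$. As $\log m\le8p$, the first inequality of (5) follows.

Now suppose that, for all large $m$, some polynomial-time estimator has MSE at most $(1-\epsilon)m$ on these matrices. We decide 3-SAT as follows. Supplement the formula with random equations, construct $\mathbf A$, run the estimator on pure noise $\mathbf y=\mathbf w$, and apply the test of Lemma III.1 to its output. If the formula is unsatisfiable, then the test never accepts.

Suppose that the supplemented formula has a unique satisfying assignment. Let $\pi_0$ and $\pi_1$ be the acceptance probabilities when $\mathbf y=\mathbf w$ and $\mathbf y=\mathbf A\mathbf s+\mathbf w$, respectively. In the second case, Markov's inequality gives $\|\hat{\mathbf x}-\mathbf s\|^2\le(1-\epsilon/2)m$ with probability at least $\epsilon/2$. Hence $\pi_1\ge\epsilon/2$ once $p>76/\epsilon$. The likelihood ratio between the two laws of $\mathbf y$ has second moment $\exp(\|\mathbf A\mathbf s\|^2)\le e^{4p}$ under pure noise. By the Cauchy–Schwarz inequality,

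$$\pi_0\ge\pi_1^2e^{-4p}\ge\epsilon^2e^{-4p}/4 .$$

The rounded noise can be sampled in polynomial time to within total variation $2^{-m}$, which is negligible in comparison.

A single trial therefore accepts a satisfiable formula with probability $2^{-O(p)}$. Repeating it $2^{O(p)}$ times decides 3-SAT with bounded error in time $2^{O(p)}=2^{o(\nu)}$, contrary to the hypothesis. ∎

## V. BOUNDED NOISE

### A. Optimality of the CLS and RCC Guarantees

The diameter of $\mathcal Q(\mathbf y)$ is at most $2r(\mathbf y)$. Therefore, an estimator with values in $\mathcal Q(\mathbf y)$ satisfies $\operatorname{Err}(\hat{\mathbf x})\le2\operatorname{Err}^*$. This applies to CLS and, by [1, Prop. IV.2], to the RCC.

**Theorem V.1:** Assume the randomized ETH. There is a universal constant $c_1$ such that no polynomial-time estimator satisfies

$$\operatorname{Err}(\hat{\mathbf x})\le\Big(2-\frac{c_1}{\log m}\Big)\operatorname{Err}^* \tag{6}$$

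for all $\mathbf A$ and all sufficiently large $m$.

Note that (6) only asks the estimator to compete with the Chebyshev radius at the least favorable observation. The theorem therefore also excludes the stronger guarantee in which $\operatorname{Err}^*$ is replaced by $r(\mathbf y)$ at each observation.

*Proof:* Let $\mathbf A$ be the $(m+1)\times m$ matrix defined by $\mathbf A\mathbf x=(m\mathbf P^\perp\mathbf x,\ mx_1)$, and suppose that the satisfying assignment is unique. For any $\mathbf y$, the difference $\mathbf z$ of two points in $\mathcal Q(\mathbf y)$ satisfies $\|\mathbf P^\perp\mathbf z\|\le2/m$ and $|z_1|\le2/m$. By (3), the projection of $\mathcal Q(\mathbf y)$ onto the line through $\mathbf s$ is a segment of length at most $(1+O(1/p))\sqrt m$. Its projection onto the orthogonal complement has diameter $O(\sqrt{m/p})$. Center a ball at the midpoint of the segment plus any point of the second projection. This shows that

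$$(\operatorname{Err}^*)^2\le\frac m4\big(1+O(1/p)\big). \tag{7}$$

The observation $\mathbf A\mathbf s=(\mathbf 0,m)$ can be written down without knowing $\mathbf s$. Run an estimator satisfying (6) on it. If $c_1$ is large enough, then (7) and $\log m\le8p$ give $\|\hat{\mathbf x}-\mathbf s\|^2<(1-38/p)m$ with probability at least $2/3$. The output is then accepted by Lemma III.1. Isolation and repetition again decide 3-SAT in time $2^{O(p)}$. ∎

### B. Optimality of the Semidefinite Bound

Along with an estimate, the RCC provides an upper bound on $r(\mathbf y)^2$. At $\mathbf y=\mathbf 0$ the feasible set is centered, and this bound is

$$\max\left\{\operatorname{Tr}(\boldsymbol\Delta):\ \boldsymbol\Delta\succeq0,\ \Delta_{ii}\le1,\ \operatorname{Tr}(\mathbf A^T\mathbf A\boldsymbol\Delta)\le1\right\}.$$

It exceeds $r(\mathbf 0)^2=\max_{\mathbf x\in\mathcal Q(\mathbf 0)}\|\mathbf x\|^2$ by a factor of at most $O(\log m)$ [13]. No tighter tractable relaxation improves this order.

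**Theorem V.2:** Assume the randomized ETH. No polynomial-time algorithm computes, for all $\mathbf A$ and all sufficiently large $m$, a number $U$ with

$$r(\mathbf 0)^2\le U\le\frac{\log m}{400}\,r(\mathbf 0)^2 .$$

For deterministic algorithms, the deterministic ETH suffices.

*Proof:* Apply Theorem III.1 with no supplementary equations, and take $\mathbf A=m\mathbf P^\perp$. If the formula is satisfiable, then $\mathbf s\in\mathcal Q(\mathbf 0)$ and $U\ge m$. Otherwise, every $\mathbf x\in\mathcal Q(\mathbf 0)$ satisfies $\|\mathbf P^\perp\mathbf x\|\le1/m$ and $\mathbf P\mathbf x\in(1+1/m)\mathcal K$. For large $m$, this gives $r(\mathbf 0)^2\le40m/p$ and hence $U\le0.8m$. Thus $U$ decides satisfiability. ∎

## VI. CONSTRUCTION OF THE SECTION

Let $t$ be the least integer with $t^6\ge2\nu+2$, and put

$$k=t^5,\qquad N=2t+2t^5,\qquad K=3k.$$

Let $p\ge2$ be the least power of two with $p\ge100(N+K)\log p$, and let $F$ be the field with $q=p^{100}$ elements. Then $F$ has characteristic $2$, $p=\Theta(\nu^{5/6}\log\nu)$, and $q^{N+K}\le2^p$.

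### A. Quadratic Equations

We first express the formula by equations over $F$, each setting a quadratic form equal to a constant.

- Introduce an unknown $w_0$ with $w_0^2=1$, which forces $w_0=1$.
- For each Boolean variable, introduce $w_i$ with $w_i^2+w_0w_i=0$.
- For each clause, let $\lambda_1,\lambda_2,\lambda_3$ be the negations of its literals, each of the form $w_i$ or $w_0+w_i$. Introduce an unknown $w'$ with $w_0w'+\lambda_1\lambda_2=0$ and $w'\lambda_3=0$.
- Multiply the linear part of each supplementary equation by $w_0$.

Pad the system with unknowns whose squares are required to vanish, and with trivial equations, until it has $tk$ unknowns and $2tk$ equations. Its solutions are in bijection with the satisfying assignments.

Group the unknowns into blocks $\xi_1,\dots,\xi_t\in F^k$, and the equations into blocks of length $k$. The system becomes

$$\sum_{i,j=1}^tB_{lij}(\xi_i,\xi_j)=d_l,\qquad1\le l\le2t, \tag{8}$$

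where $d_l\in F^k$ and each $B_{lij}:F^k\times F^k\to F^k$ is bilinear.

### B. Solutions as Symmetric Linear Maps

Let $I$ be the set of the $2t^3$ triples $(l,i,j)$. Write the elements of $F^N$ and $F^K$ as

$$a=(\alpha,\alpha',z)\in F^t\times F^t\times(F^I\otimes F^t\otimes F^t),\qquad u=(\beta,\beta',\eta)\in(F^k)^3 .$$

To each $\xi=(\xi_1,\dots,\xi_t)$ we associate the linear map $X_\xi:F^N\to F^K$ given by

$$X_\xi a=\Big(\sum_i\alpha_i\xi_i,\ \sum_i\alpha_i'\xi_i,\ \sum_{c\in I}\sum_{i,j}z_{c,i,j}B_c(\xi_i,\xi_j)\Big).$$

With $e_c$ and $e_i$ denoting standard basis vectors, consider the following pairs of maps $G:F^N\to F^N$ and $H:F^K\to F^K$:

$$\begin{array}{lll}
\text{(i)}&G(a)=(\alpha',0,0),&H(u)=(\beta',0,0);\\
\text{(ii)}&G(a)=(0,\alpha,0),&H(u)=(0,\beta,0);\\
\text{(iii)}&G(a)=(0,0,e_c\otimes\alpha\otimes\alpha'),&H(u)=(0,0,B_c(\beta,\beta')),\quad c\in I;\\
\text{(iv)}&G(a)=\big(0,0,\sum_{i,j}e_{(l,i,j)}\otimes e_i\otimes e_j\big),&H(u)=(0,0,d_l),\quad1\le l\le2t.
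\end{array}$$

Each map is a polynomial of degree at most $2$, and it does not depend on the block in which it takes its values. Consequently, $a\mapsto a+\theta G(a)$ and $u\mapsto u+\theta H(u)$ are bijections for every $\theta\in F$.

**Lemma VI.1:** A linear map $X:F^N\to F^K$ satisfies

$$XG(a)=H(Xa)\quad\text{for all }a\text{ and all pairs (i)–(iv)} \tag{9}$$

if and only if $X=X_\xi$ for a solution $\xi$ of (8).

*Proof:* Sufficiency follows by substitution. For necessity, write $X=(X_1,X_2,X_3)$ and define $\xi_i=X_1(e_i,0,0)$. Pair (i) gives $X_2a=X_1(\alpha',0,0)=\sum_i\alpha_i'\xi_i$. Pair (ii) then gives $X_1a=X_2(0,\alpha,0)=\sum_i\alpha_i\xi_i$. The same two pairs show that $X_3$ depends only on $z$. By (iii), $X_3$ maps $e_c\otimes e_i\otimes e_j$ to $B_c(\xi_i,\xi_j)$, so that $X=X_\xi$. Finally, (iv) is the system (8). ∎

### C. The Subspace

Let $\chi(\theta)=(-1)^{\operatorname{tr}\theta}$, where $\operatorname{tr}:F\to\{0,1\}$ is the field trace. We work with *tables* $f:F^N\times F^K\to\mathbb R$, with the inner product $\langle f,g\rangle=E_{a,b}f(a,b)g(a,b)$ for uniform $a$ and $b$, and the corresponding norm. Each row and each column has a Fourier expansion:

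$$f(a,b)=\sum_{u\in F^K}\hat f_a(u)\chi(u\cdot b)=\sum_{v\in F^N}\check f_b(v)\chi(v\cdot a).$$

Let $\mathcal S$ be the real linear space of tables satisfying

$$f(\lambda a,b)=f(a,\lambda b), \tag{10}$$

$$\hat f_{a+\theta G(a)}\big(u+\theta H(u)\big)=\hat f_a(u), \tag{11}$$

for all $a,b,u$, all $\lambda,\theta\in F$, and all pairs (i)–(iv). For a linear map $X$, define $\chi_X(a,b)=\chi(b\cdot Xa)$. Row $a$ of this table has a single nonzero coefficient, equal to $1$, at $u=Xa$. Column $b$ has the same property at $v=X^Tb$. If $X$ satisfies (9), then $\chi_X\in\mathcal S$.

Next we define the coordinates of $\mathbb R^m$. Let $\Lambda$ be $F^K$ or $F^N$, identified with a finite field. Let $h:\Lambda\to\{1,\dots,p\}$ be given by the first $\log p$ bits of a polynomial of degree at most $1$. Let $\sigma:\Lambda\to\{\pm1\}$ be given by the first bit of a polynomial of degree at most $3$. When the coefficients are uniform and independent, $h$ has uniform pairwise independent values and $\sigma$ has uniform four-wise independent values. The zero polynomial gives $\sigma\equiv1$. For each choice of the two polynomials and each $\omega\in\{\pm1\}^p$, define the *test*

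$$\zeta\in\mathbb R^\Lambda\ \longmapsto\ \sum_{u\in\Lambda}\omega_{h(u)}\,\sigma(u)\,\zeta(u). \tag{12}$$

Let $\mathbf x(f)$ list the results of all tests on all the vectors $\hat f_a$ and $\check f_b$. Its length is

$$m=2^p\big(q^{N+6K}+q^{K+6N}\big),$$

which lies between $2^p$ and $2^{8p}$. We place first a test on $\hat f_0$ with $\sigma\equiv1$ and $\omega\equiv1$, so that $x_1(f)=f(0,0)$. Finally, we set

$$\mathcal V=\{\mathbf x(f):f\in\mathcal S\}.$$

The description involves $2^{O(p)}$ rational linear equations with $O(p)$-bit coefficients. Hence $\mathbf P$ can be computed in time $2^{O(p)}$.

The average of the square of (12) over all tests is $\sum_u\zeta(u)^2$. Applying Parseval's identity to the rows and to the columns therefore gives

$$\mathbf x(f)^T\mathbf x(g)=m\langle f,g\rangle. \tag{13}$$

Moreover, every test on a row or column of $\chi_X$ returns $\pm1$. For a solution $\xi$, the vector $\mathbf s=\mathbf x(\chi_{X_\xi})$ is thus a vertex of $\mathcal C$ that lies in $\mathcal V$ and has $s_1=1$. This proves property 2 of Theorem III.1.

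## VII. ANALYSIS OF THE SECTION

### A. Large and Small Coefficients

We call a coefficient *large* if its magnitude exceeds $1/p$, and *small* otherwise.

**Lemma VII.1:** Suppose that all tests (12) on $\zeta$ have magnitude at most $1$. Then $\sum_u\zeta(u)^2\le1$, at most $p^2$ coefficients are large, and the sum of squares of the small coefficients is at most $6/p$.

*Proof:* The first claim follows by averaging the squared tests, and it implies the second. For the third, we use the consequence of Hölder's inequality

$$E|Y|\ge(EY^2)^{3/2}/(EY^4)^{1/2}. \tag{14}$$

Put $S_j=\sum_{u:h(u)=j}\sigma(u)\zeta(u)$. Maximizing (12) over $\omega$ gives $\sum_j|S_j|\le1$. Let $W$ be the sum of squares of the small coefficients, and let $W_j$ be the part of it with $h(u)=j$. We may assume that $W\ge1/p$.

For fixed $h$, four-wise independence gives $E_\sigma S_j^4\le3(E_\sigma S_j^2)^2$. Since $E_\sigma S_j^2\ge W_j$, (14) yields $E_\sigma|S_j|\ge\sqrt{W_j/3}$. By pairwise independence of $h$,

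$$EW_j=W/p,\qquad EW_j^2\le(W/p)^2+W/p^3\le2(W/p)^2 .$$

Applying (14) to $\sqrt{W_j}$ gives $E\sqrt{W_j}\ge\sqrt{W/(2p)}$. Summing over $j$, we obtain $1\ge\sqrt{pW/6}$. ∎

### B. Agreement of Rows and Columns

The next lemma recovers one linear map from rows and columns that agree on a small fraction of the table.

**Lemma VII.2:** Let $R:F^N\to F^K$ and $R':F^K\to F^N$ be partial functions. Let $\mathcal E$ be the set of pairs $(a,b)$ for which both are defined and $R(a)\cdot b=R'(b)\cdot a$. Suppose that $\mathcal E$ has density at least $\gamma>0$ and that $q\ge(72K/\gamma^3)^5$. Then there is a linear map $X$ such that $R(a)=Xa$ for at least a fraction $\gamma^3/4$ of all $a\in F^N$.

*Proof:* We first show that, for independent uniform $a,a',b,b'$,

$$\Pr\big[(a,b),(a',b),(a,b')\in\mathcal E,\ (a',b')\notin\mathcal E\big]\le9q^{-1/5}. \tag{15}$$

Choose parametrized lines $a(\theta)=a_0+\theta a_1$ and $b(\phi)=b_0+\phi b_1$ with uniform coefficients, and then choose uniform pairs $\theta\ne\theta'$ and $\phi\ne\phi'$. The points $a(\theta),a(\theta'),b(\phi),b(\phi')$ are independent and uniform. It therefore suffices to prove (15) for each fixed pair of lines.

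On the grid $F\times F$, *row* $\theta$ is the affine function $\phi\mapsto R(a(\theta))\cdot b(\phi)$. *Column* $\phi$ is the affine function $\theta\mapsto R'(b(\phi))\cdot a(\theta)$. Some rows and columns may be undefined. A grid point is an *agreement* if its row and column are defined and take the same value there. This is equivalent to $(a(\theta),b(\phi))\in\mathcal E$.

Consider polynomials $P(\theta,\phi)$ of degree at most one in each variable. Such a polynomial *contains* a row or column if its restriction equals that function identically. Two distinct polynomials have the same restriction for at most one $\theta$, and for at most one $\phi$. Put $\delta=q^{-2/5}$, and call $P$ *rich* if it contains at least $\delta q$ rows. There are at most $2/\delta$ rich polynomials. Indeed, $\lceil2/\delta\rceil\le3/\delta$ of them would contain at least $2q-9/(2\delta^2)>q$ distinct rows.

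Call an agreement *explained* if some rich polynomial contains both its row and its column. Let $\kappa$ be the density of unexplained agreements. By convexity, some two columns have unexplained agreements in at least $\kappa^2q-1$ common rows. The polynomial that interpolates these two columns contains each of those rows, because it matches the row at two points. If there were $\delta q$ such rows, it would be rich and would explain the agreements. Hence $\kappa^2q-1<\delta q$, so that $\kappa\le\sqrt2\,q^{-1/5}$.

The probability that one of $(\theta,\phi)$, $(\theta',\phi)$, $(\theta,\phi')$ is an unexplained agreement is at most $3\kappa$. The probability that two distinct rich polynomials have the same restriction at $\theta$, or at $\phi$, is at most $(2/\delta)^2/q=4q^{-1/5}$. Outside these events, three agreements at the points above must be explained by one and the same polynomial. This polynomial contains row $\theta'$ and column $\phi'$, so $(\theta',\phi')$ is an agreement as well. This proves (15).

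Now regard $\mathcal E$ as a bipartite graph, and let $D_a$ and $D_b$ be the densities of the neighborhoods of $a$ and $b$. Both $E[1_{\mathcal E}/D_a]$ and $E[1_{\mathcal E}/D_b]$ are at most $1$. Hölder's inequality with three factors therefore gives $E[1_{\mathcal E}D_aD_b]\ge\gamma^3$.

Let $Z(a,b)$ be the density in $F^N\times F^K$ of the non-edges between the neighborhoods of $b$ and $a$. By (15) and the assumption on $q$,

$$E\big[1_{\mathcal E}(D_aD_b-4KZ)\big]\ge\gamma^3-36Kq^{-1/5}\ge\gamma^3/2 .$$

Choose an edge at which $D_aD_b-4KZ\ge\gamma^3/2$. It yields sets $\mathcal A\subseteq F^N$ and $\mathcal B\subseteq F^K$, each of density at least $\gamma^3/2$, such that at most a fraction $1/(4K)$ of $\mathcal A\times\mathcal B$ lies outside $\mathcal E$.

At least half of the elements of $\mathcal B$ are adjacent to all but a fraction $1/(2K)$ of $\mathcal A$. These elements have density greater than $1/q$, so they include a basis $b^{(1)},\dots,b^{(K)}$ of $F^K$. At least half of $\mathcal A$ is adjacent to the whole basis. On this half, $R$ equals the linear map $X$ defined by $b^{(i)}\cdot Xa=R'(b^{(i)})\cdot a$. ∎

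### C. Proof of Theorem III.1

It remains to prove properties 1 and 3. Assume that (8) has at most one solution, and fix $f\in\mathcal S$ with $\mathbf x(f)\in\mathcal C$. Let $L(a)$ and $L'(b)$ be the sets of indices of the large coefficients of $\hat f_a$ and $\check f_b$. By Lemma VII.1, each has at most $p^2$ elements, and all coefficients have magnitude at most $1$. The table

$$g'(a,b)=\sum_{v\in L'(b)}\check f_b(v)\chi(v\cdot a)$$

satisfies

$$\|f-g'\|^2\le6/p. \tag{16}$$

*Step 1: A linear map that often selects a large coefficient encodes a solution.* Suppose that $X$ is linear and

$$\Pr_a[Xa\in L(a)]>(p^2+2)/q. \tag{17}$$

Fix a pair $(G,H)$ and choose $a$ and $\theta$ uniformly. The point $\tilde a=a+\theta G(a)$ is uniform. By (11), $X\tilde a\in L(\tilde a)$ holds exactly when some $u\in L(a)$ satisfies

$$(Xa-u)+\theta\big(XG(a)-H(u)\big)=0 .$$

If $XG(a)\ne H(Xa)$, then for each $u$ the two coefficients of this equation cannot both vanish, so at most one $\theta$ solves it. Therefore,

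$$\Pr_a[Xa\in L(a)]\le\Pr_a[XG(a)=H(Xa)]+p^2/q .$$

The map $a\mapsto XG(a)-H(Xa)$ has degree at most $2$. Unless it is identically zero, it vanishes with probability at most $2/q$. Thus (17) implies (9), and Lemma VI.1 shows that $X=X_\xi$ for a solution $\xi$.

*Step 2: All other coefficients have little energy.* If a solution $\xi$ exists, let $L_1(a)=L(a)\setminus\{X_\xi a\}$. Otherwise let $L_1(a)=L(a)$. Define

$$g(a,b)=\sum_{u\in L_1(a)}\hat f_a(u)\chi(u\cdot b).$$

We claim that $\|g\|^2\le24/p$. Suppose not. Since $\langle g,f\rangle=\|g\|^2$, (16) gives

$$\langle g,g'\rangle\ge\|g\|^2-\|g\|\sqrt{6/p}\ge\|g\|^2/2>12/p .$$

By (10), $\check f_{\lambda b}(\lambda v)=\check f_b(v)$ for $\lambda\ne0$, and hence $g'(a,\lambda b)=g'(\lambda a,b)$. Replacing $b$ by $\lambda b$ and averaging over $\lambda\ne0$, we obtain

$$\langle g,g'\rangle=E_{a,b}\sum_{u\in L_1(a)}\sum_{v\in L'(b)}\hat f_a(u)\check f_b(v)\;E_{\lambda\ne0}\,\chi\big(\lambda(u\cdot b+v\cdot a)\big).$$

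The last expectation is $1$ if $u\cdot b=v\cdot a$, and $-1/(q-1)$ otherwise. The expected number of pairs $(u,v)\in L_1(a)\times L'(b)$ with $u\cdot b=v\cdot a$ is therefore at least $12/p-p^4/(q-1)\ge1/p$.

Order each list arbitrarily. For some $i,j\le p^2$, the $i$th element $R(a)$ of $L_1(a)$ and the $j$th element $R'(b)$ of $L'(b)$ exist and satisfy $R(a)\cdot b=R'(b)\cdot a$ with probability at least $\gamma=p^{-5}$. Since $K\le p$ and $q=p^{100}$, Lemma VII.2 applies. It gives a linear map $X$ with

$$\Pr_a[Xa\in L_1(a)]\ge p^{-15}/4>(p^2+2)/q .$$

By Step 1, $X=X_\xi$ for a solution $\xi$. This contradicts the definition of $L_1(a)$ and proves the claim.

The small row coefficients contribute at most $6/p$ to $\|f\|^2$. If there is no solution, we conclude that $\|f\|^2\le30/p$, and property 1 follows from (13). If there is a solution, write $X=X_\xi$ and $c(a)=\hat f_a(Xa)$. Then

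$$\|f-c\,\chi_X\|^2\le30/p. \tag{18}$$

*Step 3: The function $c$ is nearly constant.* Put $c_*=E_ac(a)=\langle f,\chi_X\rangle$ and $g_0=(c-c_*)\chi_X$, so that $\langle g_0,f\rangle=\|g_0\|^2$.

By (10), $c(\lambda a)=c(a)$ for $\lambda\ne0$. The Fourier coefficient of $c$ at any $v\ne0$ is thus shared by all $q-1$ nonzero multiples of $v$. Since $Ec^2\le1$, its magnitude is at most $(q-1)^{-1/2}$. The coefficients of each column of $g_0$ are a translate of those of $c-c_*$. Hence

$$\langle g_0,g'\rangle\le p^2(q-1)^{-1/2}\le1/p .$$

Using (16), we get

$$\|g_0\|^2\le\|g_0\|\sqrt{6/p}+1/p\le\tfrac12\|g_0\|^2+4/p,$$

and so $\|g_0\|^2\le8/p$. The tables $g_0$ and $f-c\chi_X$ are orthogonal. Together with (18), this gives $\|f-c_*\chi_X\|^2\le38/p$. By (13), this is the first inequality of (2).

*Step 4: The second inequality of (2).* Taking $\lambda=0$ in (10) shows that $\sum_u\hat f_a(u)=f(a,0)=f(0,0)=x_1$ for every $a$. For each $h$, consider the test on $\hat f_a$ with $\sigma\equiv1$, in which $\omega$ equals $+1$ at $h(Xa)$ and $-1$ elsewhere. Any $u\ne Xa$ receives the sign $+1$ with probability $1/p$. Averaging these tests over $h$ gives

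$$\big|c(a)+(2/p-1)\big(x_1-c(a)\big)\big|\le1 .$$

Thus $2(1-1/p)|c(a)|\le1+|x_1|$. Since $\mathbf s^T\mathbf x(f)/m=E_ac(a)$, averaging over $a$ completes the proof. ∎

## VIII. CONCLUSION

We studied the accuracy that must be sacrificed in order to estimate an interval-constrained vector in polynomial time, for an arbitrary model matrix. Assuming the randomized ETH, the loss is a factor of order $\log m$ in MSE under Gaussian noise, and a factor of $2$ in worst-case error under bounded noise. A linear estimator attains the first threshold, and CLS and the RCC attain the second. Under the same hypothesis, the semidefinite bound on the squared radius of a centered feasible set has the best possible order of approximation. A better general guarantee must therefore rely on additional structure in $\mathbf A$.

Our reduction has subexponential rather than polynomial size, and we do not know whether the same thresholds follow from $\mathrm{NP}\ne\mathrm{RP}$ alone. It also leaves open the leading constant in the Gaussian threshold, and the case in which unlimited computation on $\mathbf A$ is allowed before the data arrive.
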